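\documentclass[a4paper,11pt,fleqn]{article}

\usepackage[margin=27mm]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\kdiag}{\kappa_{\mathrm{diag}}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Square-Root Law for Arc-Weight Heterogeneity\\ in Directed Networks with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The master-stability modes of a directed network decouple when its Laplacian is diagonalizable. Arokiadoss and Arunkumar asked how many distinct positive coupling strengths this requires, bounded the number for acyclic networks, and left networks with cycles open. We determine the worst case for loopless digraphs with cycles, up to a lower-order term. Suppose that $n\ge2$ vertices lie on directed cycles, and let $h$ be the largest number of other nonsource vertices on a directed path. Then $\frac12(h+\sqrt{h^2+4n})+O(n^{6/13}\sqrt{\log n})$ values suffice. For every $n$ and $h$, some network needs more than the main term minus two. In particular, the worst strongly connected network on $n$ vertices needs $(1+o(1))\sqrt n$ values, whereas a directed path needs $n-1$. If the network has a directed spanning tree, the same bound holds with all nonzero eigenvalues placed arbitrarily close to one. Decoupled modes and nearly optimal spectral synchronizability can therefore be obtained together. No bound on the conditioning of the eigenbasis is claimed.
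\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}[nosep]
\item Strongly connected digraphs of order $n$ need at most $(1+o(1))\sqrt n$ weight values.
\item One formula extends this law and the acyclic height bound to mixed networks.
\item Directed flowers show that the main term is sharp for all parameters.
\item Given a directed spanning tree, the nonzero spectrum can also be clustered near one.
\end{itemize}

\section{Introduction}

The master stability function (MSF) reduces the linear stability of a synchronous state to a condition on the Laplacian eigenvalues \citep{PC}. Nishikawa and Motter showed that the reduction survives in the presence of Jordan blocks, although the modes are then coupled \citep{NM}. They also found a conflict between two design goals. For a convex stability region, synchronizability is optimal when all nonzero eigenvalues coincide. Such a Laplacian is defective unless some vertex sends an arc to every other vertex.

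Reweighting the existing arcs always removes the Jordan blocks. Poignard, Pereira, and Pade proved that generic weights give a simple spectrum whenever there is a directed spanning tree \citep{PPP}. Generic weights, however, are all different. Arokiadoss and Arunkumar therefore introduced $\kdiag(G)$, the least number of distinct positive weights that give a diagonalizable Laplacian \citep{AA}. They bounded it by the height for directed acyclic graphs (DAGs), proved equality for outward trees, and asked for comparable bounds in the presence of cycles. This leads to the following question.
\begin{quote}
How many distinct coupling strengths can a network with feedback require, and do that many also suffice to make it synchronize?
\end{quote}

Let $n\ge2$ be the number of vertices of $G$ that lie on directed cycles. Let $h$ be the largest number of other nonsource vertices on a directed path. We prove that
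\[
\kdiag(G)\le\frac{h+\sqrt{h^2+4n}}2+O\bigl(n^{6/13}\sqrt{\log n}\bigr),
\]
with an absolute implied constant (Theorem~\ref{thm:upper}). The main term is sharp for all $n$ and $h$ (Theorem~\ref{thm:sharp}). At $n=0$ it reduces to the height bound of \citep{AA}. At $h=0$ it gives $\sqrt n$, the asymptotic worst case for strongly connected digraphs, however long their paths may be. When $G$ has a directed spanning tree, a bound of the same form holds with the spectrum arbitrarily close to the optimum of Nishikawa and Motter (Theorem~\ref{thm:sync}).

Two mechanisms allow a value to be reused. Equal weights behind a common bottleneck produce a repeated eigenvalue together with its eigenvectors. Equal weights along disjoint cycles need not produce a repeated eigenvalue at all. A minimum-cost circulation divides the vertices between these mechanisms. This step adapts Frank's flow proof \citep{Frank} of the Greene--Kleitman theorem \citep{GK}; related dualities for digraphs appear in \citep{CE,Felsner,Sebo}.

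For matrices with independent entries, the link between such structures and the Jordan form is known. Gansner treated acyclic patterns \citep{Gansner}. A general pattern is generically diagonalizable exactly when its generic rank equals the largest number of vertices covered by disjoint cycles; see \citep{ZFD} and \citep[Lemma~2.3]{ZHXL}. These results do not apply when a few values are shared by many arcs, because determinant terms can then cancel and nonlinear factors can repeat. Most of the proof shows that both problems can be prevented with $o(\sqrt n)$ additional values.

\section{Weighted Laplacians, cyclic vertices, and height}
\label{sec:setup}

Digraphs $G=(V,E)$ are finite and have no loops or parallel arcs. Paths and cycles are directed, and two opposite arcs form a cycle. Given weights $w_{uv}>0$, write $d_v=\sum_{u\to v}w_{uv}$ for the weighted indegree. The Laplacian $L=L(w)$ has entries $L_{vv}=d_v$ and $L_{vu}=-w_{uv}$ for $u\to v$, and zeros elsewhere. Its principal submatrix on $X\subseteq V$ is $L[X]$. We call the list of weights entering $v$ the \emph{row} of $v$.

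For the network $\dot x_i=f(x_i)-\sigma\sum_jL_{ij}H(x_j)$ with synchronous solution $s(t)$, a diagonalization of $L$ splits the variational equation into the independent modes
\begin{equation}
\dot\eta=\bigl[Df(s)-\sigma\lambda\,DH(s)\bigr]\eta,
\label{eq:modes}
\end{equation}
one for each eigenvalue $\lambda$. As in \citep{AA}, $\kdiag(G)$ is the minimum of $|\{w_e:e\in E\}|$ over positive weightings for which $L(w)$ is diagonalizable over $\C$.

A strongly connected component (SCC) is a \emph{root} SCC if no arc enters it. For positive weights, zero is a semisimple eigenvalue of $L$, and its multiplicity is the number of root SCCs \citep{AC,CV}. Only nonzero eigenvalues therefore need attention.

\begin{definition}[Cyclic order and height]
A vertex is \emph{cyclic} if it lies on a cycle, and \emph{feedforward} if it is neither cyclic nor a source. Let $n=n(G)$ be the number of cyclic vertices, and let $n_1=n_1(G)$ be the number of cyclic vertices of indegree one. Let $h=h(G)$ be the largest number of feedforward vertices on a path.
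\end{definition}

For a DAG, $h$ is the usual height. For a strongly connected digraph with at least two vertices, $n=|V|$ and $h=0$. We write
\begin{equation}
\Phi(n,h)=\frac{h+\sqrt{h^2+4n}}2,
\qquad\text{so that}\qquad \Phi\cdot(\Phi-h)=n .
\end{equation}

\section{Forced eigenvectors and cycle packings}
\label{sec:packings}

Let $N^+(X)$ be the set of heads of arcs with tail in $X$.

\begin{definition}[Deficiency and witnesses]
The \emph{deficiency} of $S\subseteq V$ is
\[
\df(S)=\max\bigl\{|X|-|Y|:\ X,Y\subseteq V,\ N^+(X)\subseteq Y,\ X\setminus Y\subseteq S\bigr\}.
\]
A \emph{packing} is a possibly empty family $\cC$ of vertex-disjoint cycles. It is a \emph{witness} for $S$ if $|S\setminus V(\cC)|\le\df(S)$.
\end{definition}

The deficiency is nonnegative and does not decrease when $S$ grows. It bounds a geometric multiplicity from below. Witnesses will later bound the algebraic multiplicity from above.

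\begin{lemma}[Forced eigenvectors]
\label{lem:forced}
If $d_v=\lambda$ for all $v\in S$, then $\dim\ker(L-\lambda I)\ge\df(S)$.
\end{lemma}

\begin{proof}
Take $X,Y$ as in the definition. For $u\in X$, the nonzero off-diagonal entries of column $u$ of $L-\lambda I$ lie in rows of $Y$. Its diagonal entry vanishes if $u\notin Y$. Thus $L-\lambda I$ maps $\C^X$ into $\C^Y$.
\end{proof}

\begin{lemma}[Common witnesses]
\label{lem:flow}
Let $U$ be a set of cyclic vertices and $k\ge1$ an integer. There are packings $\cC_1,\dots,\cC_k$ and disjoint sets $S_1,\dots,S_\ell\subseteq U$, with $\ell\ge0$, such that
\begin{enumerate}[label=(\roman*),nosep]
\item every vertex of $U$ lies in some $S_j$ or on some $\cC_i$;
\item every $\cC_i$ meets every $S_j$ and is a witness for it;
\item $\ell\le|U|/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split each vertex $v$ into $v^-$ and $v^+$. Replace each arc $u\to v$ by an arc $u^+\to v^-$ of infinite capacity and cost $0$. For $v\notin U$, add an arc $v^-\to v^+$ of capacity $k$ and cost $0$. For $v\in U$, add two such arcs, one of capacity $1$ and cost $-1$, and one of capacity $k-1$ and cost $0$.

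By the optimality criterion for minimum-cost circulations \citep[Chapter~12]{Schrijver}, there are an integral circulation and an integral potential $\pi$ with the following property. An arc is empty if its cost plus $\pi(\text{head})-\pi(\text{tail})$ is positive, and saturated if this number is negative. In particular,
\begin{equation}
\pi(v^-)\ge\pi(u^+)\ \text{ for }u\to v,\quad\text{with equality if this arc carries flow.}
\label{eq:potential}
\end{equation}
Let $f_v$ be the flow from $v^-$ to $v^+$, and put $\Delta_v=\pi(v^+)-\pi(v^-)$. If $f_v=0$, then $\Delta_v\ge1$ for $v\in U$ and $\Delta_v\ge0$ otherwise. At every such vertex, lower $\pi(v^+)$ until equality holds. This preserves \eqref{eq:potential}, and now
\begin{equation}
\Delta_v<0\ \Rightarrow\ f_v=k,
\qquad
\Delta_v>0\ \Rightarrow\ \Delta_v=1,\ v\in U,\ f_v\le1 .
\label{eq:jumps}
\end{equation}

The $V\times V$ matrix with the arc flows off the diagonal and $k-f_v$ on the diagonal has all line sums $k$. By K\H onig's theorem it is a sum of $k$ permutation matrices. Their nontrivial cycles give packings $\cC_1,\dots,\cC_k$, and $v$ lies on exactly $f_v$ of them.

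For each integer $j$, put
\[
X_j=\{v:\pi(v^+)\ge j\},\qquad Y_j=\{v:\pi(v^-)\ge j\},\qquad S_j=X_j\setminus Y_j .
\]
By \eqref{eq:jumps}, the sets $S_j$ are disjoint subsets of $U$. They contain every $v\in U$ with $f_v=0$, which proves (i).

By \eqref{eq:potential}, $N^+(X_j)\subseteq Y_j$, and the successor map of $\cC_i$ is a bijection from $X_j\cap V(\cC_i)$ to $Y_j\cap V(\cC_i)$. By \eqref{eq:jumps}, $\cC_i$ covers $Y_j\setminus X_j$. Therefore
\[
|S_j\cap V(\cC_i)|=|Y_j\setminus X_j|,
\qquad
|S_j\setminus V(\cC_i)|=|X_j|-|Y_j|\le\df(S_j).
\]
Suppose $v\in S_j$. If $Y_j\subseteq X_j$, every walk of positive length from $v$ would end in $Y_j$. This is impossible because $v$ is cyclic. Hence each $\cC_i$ meets $S_j$. A vertex of $S_j$ lies on at most one of the packings, so $|S_j|\ge k$. Discarding the empty sets $S_j$ and renumbering gives (ii) and (iii).
\end{proof}

\section{Vertex blocks and repeated factors}
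\label{sec:blocks}

Let $V'$ be a set of cyclic vertices that is a union of SCCs. Partition $V'$ into \emph{blocks}, which may be empty. Give each block $B$ a variable $z_B$, write $z_v=z_B$ for $v\in B$, and put
\begin{equation}
F(z)=\det\bigl(L[V']-\diag(z_v)\bigr).
\label{eq:F}
\end{equation}
This polynomial records the spectra obtained by rescaling the rows of each block independently. Its repeated factors are linear under a simple condition.

\begin{lemma}[Repeated factors]
\label{lem:factors}
Let $W'$ be a union of blocks such that $G[V'\setminus W']$ is acyclic and $L[B]$ has simple spectrum for each block $B\subseteq W'$. If $f\in\C[z]$ is irreducible and $f^2$ divides $F$, then $f^2$ divides $\prod_{v\in V'\setminus W'}(d_v-z_v)$.
\end{lemma}

\begin{proof}
In any monomial order, the leading monomial of $F$ is $\prod_Bz_B^{|B|}$. It attains the degree of $F$ in every variable. Leading monomials multiply and degrees add, so every divisor of $F$ has the same property.

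Fix a block $B\subseteq W'$. For a divisor $g$ of $F$, let $g^*\in\C[z_B]$ be the coefficient obtained by taking every other variable to its highest power in $g$. This operation is multiplicative and preserves the degree in $z_B$. Since $F^*=\pm\det(L[B]-z_BI)$ is squarefree, $f^*$ is constant. Thus $f$ does not involve $z_B$.

Consequently $f^2$ divides the coefficient of $\prod_{B\subseteq W'}z_B^{|B|}$ in $F$. Up to sign, this is the principal minor on $V'\setminus W'$. That submatrix is triangular in a topological order.
\end{proof}

We next attach to a block one function whose nonvanishing controls its linear factors. Let $B\subseteq V'$, let $\cC$ be a packing, and let $Z\subseteq V'$ be disjoint from $B\cup V(\cC)$. Discard the cycles of $\cC$ that miss $B$, and let $R\subseteq V'$ be the union of the SCCs containing the remaining cycles.

Select the arcs of these cycles, and grow a forest outward from them inside each of these SCCs. Each vertex of $R$ then has exactly one selected incoming arc, and no further cycle is selected. Select any incoming arc at each vertex of $B\setminus R$. The selected arcs entering $B$ are called \emph{principal}. To \emph{reset} $B$ means to give its principal arcs weight $1$ and its other incoming arcs weight $0$.

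With $B$ reset, put $P_{vu}=w_{uv}/d_v$ for $u\to v$, and $P_{vu}=0$ otherwise. For $X\subseteq V'$, the permutation expansion gives
\begin{equation}
\Psi_X:=\det\bigl(I-\diag(\xi_v)P[X]\bigr)
=\sum_{\cD}(-1)^{|\cD|}\prod_{u\to v\text{ in }\cD}\frac{w_{uv}}{d_v}\,\xi_v ,
\label{eq:Psi}
\end{equation}
where $\cD$ ranges over the packings of $G[X]$ and $|\cD|$ counts cycles.

\begin{definition}[Test function]
In $\Psi_R$, put $\xi_v=\xi$ on $B$, $\xi_v=0$ on $Z$, and $\xi_v=1$ elsewhere. The \emph{test} of $(B,\cC,Z)$ is the coefficient $g_B$ of $\xi^{|B\cap V(\cC)|}$. If $R$ is empty, then $g_B=1$.
\end{definition}

The test is a rational function of the rows in $V'\setminus(B\cup Z)$. It does not depend on how those vertices are divided into blocks. By \eqref{eq:Psi}, $d_vg_B$ is homogeneous linear in the row of $v$.

\begin{lemma}[Multiplicity test]
\label{lem:test}
The test $g_B$ is not identically zero. Suppose that $B$ is a block, that $Z$ is empty or a block, and that the rows outside $B$ are positive and satisfy $g_B\ne0$. Then, after $B$ is reset, the multiplicity of $z_B-1$ in $F$ is at most $|B\setminus V(\cC)|$.
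\end{lemma}

\begin{proof}
Give the selected arcs entering $R$ weight $1$ and the other arcs entering $R$ weight $0$. The polynomial defining the test becomes $\prod_C(1-\xi^{|B\cap V(C)|})$, the product being over the retained cycles. Thus $g_B=\pm1$ at this point.

For the second claim, factor out the diagonal:
\[
F=\Psi_{V'}\prod_{v\in V'}(d_v-z_v),\qquad\text{where }\ \xi_v=\frac{d_v}{d_v-z_v}.
\]
On $B$ we have $\xi_v=\xi=1/(1-z_B)$. Regard $\Psi_{V'}$ as a polynomial in $\xi$ over the rational functions in the other block variables. The multiplicity in question is $|B|-\deg_\xi\Psi_{V'}$.

Let $z_Z\to\infty$, if $Z$ is nonempty, and let the remaining variables other than $z_B$ tend to $0$. The coefficient of $\xi^{|B\cap V(\cC)|}$ in $\Psi_R$ tends to $g_B$, so it is nonzero. Since $R$ is a union of SCCs, $\Psi_R$ divides $\Psi_{V'}$. Hence $\deg_\xi\Psi_{V'}\ge|B\cap V(\cC)|$.
\end{proof}

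\section{Avoiding cancellation with few values}
\label{sec:avoid}

Many tests must be kept nonzero at once. A finite set of permitted positive weights will be called a \emph{palette}. The next lemma shows that palettes of size $O(\sqrt M)$ can satisfy $M$ homogeneous linear conditions, whatever the length of the row.

\begin{lemma}[Hyperplane avoidance]
\label{lem:avoid}
Let $M\ge1$ and $k\ge5\sqrt M$. Let $A_1,\dots,A_5$ be disjoint palettes of size $k$ whose union is algebraically independent over $\Q$. Let $1\le s\le\min(3,d)$, and let $\Omega\subseteq A_1\times\dots\times A_s$ have at least $k^s/2$ elements. For any $M$ nonzero linear forms on $\R^d$, there is a point of $\Omega\times(A_4\cup A_5)^{d-s}$ at which none vanishes.
\end{lemma}

\begin{proof}
We first show that a line parallel to neither axis contains at most two points $(a,b)$ whose coordinates are distinct palette elements. Three such points $(a_i,b_i)$ would have distinct first coordinates and distinct second coordinates, and would satisfy
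\[
(a_2-a_1)(b_3-b_1)=(a_3-a_1)(b_2-b_1).
\]
By algebraic independence this is a polynomial identity. Unique factorization gives $b_i-b_1=\pm(a_i-a_1)$ for $i=2,3$, with a common sign. The plus sign forces $b_1=a_1$, and the minus sign forces $a_2=b_1=a_3$. Both are impossible.

A form involving only one coordinate never vanishes at a positive point. For each other form, join two coordinates that occur in it by an edge. This gives a graph on $\{1,\dots,d\}$ with at most $M$ edges. Assign palette $A_i$ to coordinate $i\le s$. Assign $A_4$ to the other coordinates of degree at most $\sqrt M$, and $A_5$ to the rest. Fewer than $2\sqrt M$ coordinates receive $A_5$. Each coordinate therefore has at most $2\sqrt M$ neighbours with its own palette.

Choose uniformly a point that respects these palettes and has different values at the two ends of each edge. Such points exist by greedy colouring. Fix a form, and condition on all coordinates except the two ends of its edge. That pair is uniform among at least $(k-2\sqrt M)^2\ge9M$ possibilities. At most two of them make the form vanish. Hence some form vanishes with probability at most $2/9$.

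The first $s$ coordinates have private palettes, so they are uniform on $A_1\times\dots\times A_s$. They lie in $\Omega$ with probability at least $1/2$, and the required point exists.
\end{proof}

We also use Alon's Combinatorial Nullstellensatz \citep{Alon}. Suppose that a polynomial over a field contains a monomial $\prod_v\tau_v^{e_v}$ of maximum total degree. If each $\tau_v$ may take more than $e_v$ values, then some choice of these values makes the polynomial nonzero.

\section{A block-based diagonalizing construction}
\label{sec:construction}

Let $G$ have $n\ge2$ cyclic vertices, and set
\begin{equation}
K=\lfloor\Phi(n_1,h)\rfloor+1,\quad
m=\min\bigl(K,\lceil n^{7/13}\rceil\bigr),\quad
r=\lceil n^{4/13}\rceil,\quad
\Lambda=\ln(2n).
\end{equation}
All palettes introduced below are disjoint. Their elements, together with one further number $\theta$, are chosen to be algebraically independent over $\Q$. Implied constants are absolute.

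\subsection{A feedback set}

Fix an inclusion-maximal packing $\cP$ and let $W=V(\cP)$. Then $G-W$ is acyclic. Let $W_0$ be the union of those cycles of $\cP$ that receive no arc from outside the cycle. Each of them spans a root SCC.

For every other cycle $C\in\cP$, fix an arc $e_C$ entering it from outside, with head $v_C$. Join two of these cycles $C,C'$ if the tail of $e_C$ lies on $C'$. Every subgraph of this auxiliary graph has at most as many edges as vertices, so the graph is $3$-colourable. The colours divide $W\setminus W_0$ into blocks $W_1,W_2,W_3$. If $C$ lies in $W_i$, then the tail of $e_C$ lies outside $W_i$.

Let $U_1$, $U_2$, and $U_3$ be the sets of cyclic vertices outside $W$ with indegree one, two, and at least three, respectively. We apply Section~\ref{sec:blocks} to
\[
V'=W_1\cup W_2\cup W_3\cup U_1\cup U_2\cup U_3 .
\]
The set $U_3$ is one block. The sets $U_1$ and $U_2$ will be subdivided.

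\subsection{Vertices of indegree one}

Apply Lemma~\ref{lem:flow} to $U_1$ with $k=m$, obtaining $\cC_1,\dots,\cC_m$ and $S_1,\dots,S_\ell$. If $m=K$, then $\ell\le n_1/K\le K-h$. Otherwise $\ell\le n^{6/13}$. Since $h\le K$, in both cases
\begin{equation}
\ell\le m,\qquad \max(m,\ell+h)\le K+n^{6/13}.
\label{eq:maincount}
\end{equation}
Partition $U_1$ into blocks $T_1,\dots,T_m$ as follows. Put $S_i$ into $T_i$ for $i\le\ell$. Put each remaining vertex into some $T_i$ for which it lies on $\cC_i$. Then
\begin{equation}
|T_i\setminus V(\cC_i)|\le\df(S_i)\le\df(T_i)\quad(i\le\ell),
\qquad
T_i\subseteq V(\cC_i)\quad(i>\ell).
\label{eq:T}
\end{equation}
For now, every arc entering $U_1$ has weight $1$. We record the tests of the $m$ triples $(T_i,\cC_i,\varnothing)$.

\subsection{Vertices of indegree two}

Giving these vertices distinct weighted indegrees could cost order $\sqrt n$ values. They must instead share weighted indegrees, while retaining enough freedom to pass the tests. We sort them by how much freedom they need.

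For $v\in U_2$, write the two ratios $w_{uv}/d_v$ as $\tau_v$ and $1-\tau_v$. Regard each test as a polynomial in the $\tau_v$ over the field of real rational functions in the rows of $W_1\cup W_2\cup W_3\cup U_3$. By \eqref{eq:Psi}, it has degree at most one in each $\tau_v$. Moreover, the vertices occurring in any one monomial are covered by a packing.

Fix a monomial order that refines total degree. Let $I_j\subseteq U_2$ be the set of vertices in the leading monomial of $g_{T_j}$, and define the \emph{load}
\[
t_v=|\{j\le m:v\in I_j\}|.
\]
Sample a sequence of sets from the list $I_1,\dots,I_m$, independently and uniformly. A vertex with $t_v\ge1$ is missed by the first $\lceil m\Lambda/t_v\rceil$ samples with probability at most $e^{-\Lambda}=1/(2n)$. Fix a sequence for which this happens to no vertex. Note that $\lceil m\Lambda/t_v\rceil\le2m\Lambda/t_v$.

For $i\le r$, let $\cD_i$ be a packing that covers the $i$th sample. For $r<i\le2r$, let $\cD_i$ be a packing that covers as many previously uncovered vertices of $U_2$ as possible. Define the blocks
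\[
B_i=\bigl(U_2\cap V(\cD_i)\bigr)\setminus\bigcup_{j<i}V(\cD_j)\quad(1\le i\le2r),
\qquad
B_*=U_2\setminus\bigcup_{i\le2r}V(\cD_i).
\]
The choice of the samples gives
\begin{equation}
t_v\le\frac{2m\Lambda}{\min(i,r)}\quad(v\in B_i),
\qquad
t_v<t:=\Bigl\lfloor\frac{2m\Lambda}r\Bigr\rfloor+1\quad(v\in B_*).
\label{eq:load}
\end{equation}
The $r$ greedy choices ensure that no packing covers more than $n/r$ vertices of $B_*$.

Apply Lemma~\ref{lem:flow} to $B_*$ with $k=1$, obtaining a packing $\cD_*$ and sets $S'_1,\dots,S'_q$. Since $\cD_*$ meets each of these sets, $q\le n/r$. The remainder $S'_0$ of $B_*$ lies on $\cD_*$. Therefore
\begin{equation}
|B_*\setminus V(\cD_*)|\le\sum_{j=0}^q\df(S'_j).
\label{eq:Bstar}
\end{equation}
Record the tests of $(B_i,\cD_i,B_*)$ for $i\le2r$, and the test of $(B_*,\cD_*,\varnothing)$. This fixes a principal arc at each vertex of $U_2$. None of these $2r+1$ new tests involves a row of $B_*$. There are now $M=m+2r+1$ tests in total.

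Give $B_i$ two palettes, one for its principal arcs and one for its other incoming arcs, each of size
\[
k_i=\Bigl\lceil\sqrt{2m\Lambda/\min(i,r)+2r+2}\,\Bigr\rceil .
\]
Different pairs of weights have different ratios. Each $v\in B_i$ thus has $k_i^2>t_v+2r+1$ available values of $\tau_v$.

For $B_*$, put $p=\lceil\sqrt{(q+1)/t}\,\rceil$ and take $0<\theta<1/(pt)$. A vertex $v\in S'_j$ may use any of the $t$ multiples $\beta$ of $p$ in the interval $(j,j+pt]$. Its row is then
\begin{equation}
1-(\beta-j)\theta\ \text{ on the principal arc},\qquad \beta\theta\ \text{ on the other arc}.
\label{eq:split}
\end{equation}
These choices give $t>t_v$ different values of $\tau_v$, and all have $d_v=1+j\theta$.

In the leading monomial of the product of all $M$ tests, the exponent of $\tau_v$ is at most $t_v+2r+1$. For $v\in B_*$ it equals $t_v$. By the Combinatorial Nullstellensatz, we can fix the rows of $U_2$ so that every test remains a nonzero function of the rows still to be chosen.

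The blocks $B_1,\dots,B_{2r}$ use $O(\sqrt{mr\Lambda}+r^{3/2})$ values in total. The rows \eqref{eq:split} use at most $pt+q/p+t=O(\sqrt{(q+1)t}+t)$ values. Here $q\le n^{9/13}$ and $t=O(n^{3/13}\Lambda)$. Summed over the blocks of $U_2$, the number of values is therefore
\begin{equation}
O\bigl(n^{6/13}\sqrt{\log n}\bigr).
\label{eq:twocount}
\end{equation}

\subsection{The remaining cyclic rows in $V'$}

For the blocks $W_1,W_2,W_3,U_3$, take five palettes $A_1,\dots,A_5$ of size
\[
k=\bigl\lceil5\sqrt M+(4n)^{1/3}\bigr\rceil=O(n^{1/3}).
\]
We choose their rows one at a time. After multiplication by the weighted indegrees of the unchosen rows, each test is a nonzero polynomial that is homogeneous linear in each of these rows. When the row of $v$ is due, expand the test in the later rows and pick a nonzero coefficient. This is a linear form in the row of $v$, and the test stays nonzero provided that this form does. Lemma~\ref{lem:avoid} therefore preserves all $M$ tests, for any admissible choice of $s$ and $\Omega$. We make these choices as follows.

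At $v\in U_3$, take $s=3$, and let $\Omega$ exclude the triples used at earlier vertices of $U_3$. At most $n\le k^3/2$ triples are excluded. By algebraic independence, the vertices of $U_3$ receive distinct weighted indegrees.

Treat the cycles $C$ of $\cP$ in $W\setminus W_0$ one after another, leaving $v_C$ until last in each. At $u\ne v_C$, take $s=1$, so that the cycle arc entering $u$ gets a weight $c_u\in A_1$. At $v_C$, take $s=2$, so that the cycle arc gets a weight $c_{v_C}\in A_1$ and $e_C$ gets a weight $b_C\in A_2$. The \emph{signature} of $C$ consists of the multiset $\{c_u:u\ne v_C\}$ and the pair $(c_{v_C},b_C)$.

All signatures can be made distinct. At the last vertex treated before $v_C$, the $k$ choices of $c_u$ give $k$ different multisets. Fewer than $k/2$ of them have been used by more than $2n/k$ earlier cycles, and we exclude these. At $v_C$, we exclude the at most $2n/k\le k^2/2$ pairs already used with the resulting multiset. At the other vertices nothing is excluded.

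\begin{lemma}
\label{lem:W}
Each of $L[W_1]$, $L[W_2]$, and $L[W_3]$ has simple spectrum.
\end{lemma}

\begin{proof}
Treat the palette elements as indeterminates. It suffices to show that the discriminant of the characteristic polynomial is nonzero after the elements of $A_4\cup A_5$ are set to zero. Then $L[W_i]$ is block diagonal, with one factor
\[
\varphi_C(x)=(b_C+c_{v_C}-x)\prod_{u\in V(C)\setminus\{v_C\}}(c_u-x)-\prod_{u\in V(C)}c_u
\]
for each of its cycles. This polynomial is linear in $b_C$. The coefficient of $b_C$ is a product of factors $c_u-x$, none of which divides $\varphi_C$. Hence $\varphi_C$ is irreducible.

The polynomial $\varphi_C$ also determines the signature. Its only variable from $A_2$ is $b_C$, the coefficient of $b_C$ gives the multiset, and the sum of the roots then gives $c_{v_C}$. The factors are thus pairwise nonproportional, and their product has nonzero discriminant in $x$.
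\end{proof}

\subsection{Rescaling the blocks}

All rows of $V'$ are now fixed, and all tests are nonzero. Call the nonempty sets among $T_1,\dots,T_m,S'_0,\dots,S'_q$ the \emph{classes}. A class $S$ lies in one block $B(S)$ and has a constant weighted indegree $d_S$. Let $\mu(S)$ be the multiplicity of $z_{B(S)}-d_S$ in $F$, and put $\mu(\varnothing)=0$.

\begin{lemma}
\label{lem:mult}
Every repeated irreducible factor of $F$ is proportional to $z_{B(S)}-d_S$ for a class $S$. Moreover,
\begin{equation}
\mu(T_i)\le\df(T_i)\ \ (i\le\ell),\qquad
\mu(T_i)=0\ \ (i>\ell),\qquad
\sum_{j=0}^q\mu(S'_j)\le\sum_{j=0}^q\df(S'_j).
\label{eq:mu}
\end{equation}
\end{lemma}

\begin{proof}
Resetting $T_i$ changes nothing, so the first two bounds follow from Lemma~\ref{lem:test} and \eqref{eq:T}.

The coefficients of $F$ are integer polynomials in $\theta$ and the palette elements. Divisibility by a polynomial over this ring that is monic in some $z_B$ survives any specialization of these independent numbers.

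Setting $\theta=0$ resets $B_*$ and leaves the other rows unchanged. It turns the divisor $\prod_j(z_{B_*}-1-j\theta)^{\mu(S'_j)}$ of $F$ into a power of $z_{B_*}-1$. Lemma~\ref{lem:test} and \eqref{eq:Bstar} give the third bound.

Similarly, setting the elements of the principal palette of $B_i$ to $1$, and those of its other palette to $0$, resets $B_i$. For $v\in B_i$, this turns $z_{B_i}-d_v$ into $z_{B_i}-1$. Since $\cD_i$ covers $B_i$, Lemma~\ref{lem:test} shows that $z_{B_i}-d_v$ does not divide $F$.

Finally, by Lemmas~\ref{lem:factors} and~\ref{lem:W}, the square of any repeated irreducible factor divides $\prod_{v\in U_1\cup U_2\cup U_3}(d_v-z_v)$. The factors from $U_3$ are distinct, and those from the $B_i$ have just been excluded. Only the classes remain.
\end{proof}

Now divide the rows of each block $B$ by a number $y_B>0$. The characteristic polynomial of the new $L[V']$ is proportional to $F(xy)$, where $xy=(xy_B)_B$.

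Let $F_0$ be the product of the distinct irreducible factors of $F\prod_S(z_{B(S)}-d_S)$. The substitution $y\mapsto xy$ is an automorphism of $\C[y,x,x^{-1}]$, so $F_0(xy)$ is squarefree in that ring. After removal of a power of $x$, it is squarefree in $\C(y)[x]$ by Gauss's lemma. Choose a positive $y$ at which its leading coefficient and discriminant are nonzero. Then $F_0(xy)$ has no repeated nonzero root.

From now on we use the rescaled weights. The classes have pairwise distinct weighted indegrees $\lambda_S=d_S/y_{B(S)}$. Each $\lambda_S$ has algebraic multiplicity $\mu(S)$ in $L[V']$, and every other nonzero eigenvalue of $L[V']$ is simple.

\subsection{Feedforward vertices and root cycles}

For $1\le i\le\max(m,\ell+h)$, put $a_i=\lambda_{T_i}$ if $i\le m$ and $T_i\ne\varnothing$. For the other indices, choose distinct positive numbers $a_i$ different from every $\lambda_S$ and from every eigenvalue of $L[V']$. By \eqref{eq:mu}, none of $a_{\ell+1},\dots,a_{\ell+h}$ is an eigenvalue of $L[V']$. These values can therefore be reused in a version of the level construction of \citep{AA}.

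The \emph{level} of a feedforward vertex $v$ is the largest number of feedforward vertices on a path ending at $v$. It lies between $1$ and $h$. A path into a feedforward vertex and a path out of it share no other vertex, so they concatenate to a path. Hence no walk of positive length joins two feedforward vertices of the same level.

At each feedforward vertex of level $j$, give one designated incoming arc the weight $a_{\ell+j}$. Give all other arcs entering feedforward vertices a common weight $\gamma>0$. Let $J_{j,d}$ be the set of feedforward vertices of level $j$ and indegree $d$. Its weighted indegree is
\[
\lambda_{J_{j,d}}=a_{\ell+j}+(d-1)\gamma .
\]
Let $\cS$ be the family of nonempty sets among $T_1,\dots,T_\ell$, the $S'_j$, and the $J_{j,d}$. Choose $\gamma$ so that the numbers $\lambda_S$, $S\in\cS$, are distinct and no $\lambda_{J_{j,d}}$ is an eigenvalue of $L[V']$. This excludes finitely many values. Taking $X$ to be $J_{j,d}$ together with all vertices reachable from it, and $Y=X\setminus J_{j,d}$, gives
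\begin{equation}
|J_{j,d}|\le\df(J_{j,d}).
\label{eq:J}
\end{equation}

Finally, inside $W_0$ give the arcs of $\cP$ weight $c$ and all other arcs weight $c\varepsilon$. A uniformly weighted cycle has simple spectrum. For small $\varepsilon>0$, each SCC in $W_0$ therefore has simple spectrum, and $L[W_0]$ is diagonalizable. Choose $c>0$ so that its nonzero eigenvalues differ from every $\lambda_S$ and from the eigenvalues of $L[V\setminus W_0]$.

\begin{proposition}[Spectrum of the construction]
\label{prop:spectrum}
For each $S\in\cS$, the algebraic and geometric multiplicities of $\lambda_S$ in $L$ both equal $\df(S)$. Every other eigenvalue is semisimple, and is simple if $G$ has only one root SCC.
\end{proposition}

\begin{proof}
The matrix $L$ is block triangular along the SCCs. Its spectrum is the union of those of $L[W_0]$ and $L[V']$ with the weighted indegrees of the noncyclic vertices.

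By Lemma~\ref{lem:forced}, both multiplicities of $\lambda_S$ are at least $\df(S)$. By \eqref{eq:mu} and \eqref{eq:J}, the algebraic multiplicities sum over $\cS$ to at most $\sum_{S\in\cS}\df(S)$. Equality therefore holds for every $S$.

A nonzero eigenvalue of $L[W_0]$ is semisimple in that block and does not occur in $L[V\setminus W_0]$. Since no arc enters $W_0$, it is semisimple in $L$. The remaining nonzero eigenvalues are simple, and zero is semisimple. If there is only one root SCC, then zero is simple and $W_0$ contains at most one SCC, which gives the last claim.
\end{proof}

\begin{theorem}[Square-root bound]
\label{thm:upper}
There is an absolute constant $c_0$ such that every digraph $G$ with $n\ge2$ cyclic vertices satisfies
\begin{equation}
\boxed{\kdiag(G)\le\frac{h+\sqrt{h^2+4n_1}}2+c_0\,n^{6/13}\sqrt{\log n},}
\label{eq:upper}
\end{equation}
where $h=h(G)$ and $n_1=n_1(G)\le n$.
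\end{theorem}

\begin{proof}
The constructed weights are positive, and $L$ is diagonalizable by Proposition~\ref{prop:spectrum}. The arcs entering $U_1$ and the designated feedforward arcs use only the values $a_i$. By \eqref{eq:maincount}, there are at most $\Phi(n_1,h)+1+n^{6/13}$ of these.

Rescaling does not change the number of values within a block. The blocks of $U_2$ therefore contribute \eqref{eq:twocount}, and $W_1,W_2,W_3,U_3$ contribute at most $20k=O(n^{1/3})$. The only other values are $\gamma$, $c$, and $c\varepsilon$.
\end{proof}

Only cyclic vertices of indegree one enter the main term. For example, a strongly connected digraph of minimum indegree at least two needs only $O(n^{6/13}\sqrt{\log n})$ values.

\section{Benchmark flowers and sharpness}
\label{sec:flowers}

A \emph{flower} consists of cycles, called petals, that share one vertex $o$ and are otherwise disjoint. Attach a directed tail of $h\ge0$ new vertices to the in-neighbour of $o$ on each petal. The vertices of a petal other than $o$, followed by its tail, form a path that we call an \emph{arm}. Every vertex of an arm has indegree one.

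\begin{proposition}[Flower bound]
\label{prop:flower}
If a flower $G$ with tails has $N$ arms, each with at least $N$ vertices, then $\kdiag(G)\ge N$.
\end{proposition}

\begin{proof}
Suppose that fewer than $N$ values are used. On each arm, some value enters two vertices. Two of the $N$ arms therefore repeat the same value $\lambda$.

The principal submatrix of $L$ on an arm is lower bidiagonal with nonzero subdiagonal, so its eigenspaces are one-dimensional. On each of the two arms, $\lambda$ thus has a Jordan chain of length two. Extend these chains by zero. Every arc leaving an arm ends at $o$, so we obtain vectors $x_i\ne0$ and $y_i$, supported on arm $i$, with
\[
(L-\lambda I)x_i=\alpha_ie_o,\qquad (L-\lambda I)y_i=x_i+\beta_ie_o\qquad(i=1,2).
\]
Here $e_o$ is the coordinate vector of $o$.

If some $\alpha_i\ne0$, then $e_o$, $x_1$, and $x_2$ lie in the image of $L-\lambda I$. In this case choose $(c_1,c_2)\ne0$ with $c_1\alpha_1+c_2\alpha_2=0$. If $\alpha_1=\alpha_2=0$, choose $(c_1,c_2)\ne0$ with $c_1\beta_1+c_2\beta_2=0$. In both cases, $c_1x_1+c_2x_2$ is a nonzero vector in the kernel and in the image of $L-\lambda I$. Hence $L$ is not diagonalizable.
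\end{proof}

\begin{theorem}[Worst-case heterogeneity]
\label{thm:sharp}
For $n\ge2$ and $h\ge0$, let $\kappa^*(n,h)$ be the maximum of $\kdiag(G)$ over digraphs with $n(G)=n$ and $h(G)=h$. Then
\begin{equation}
\boxed{\Phi(n,h)-2<\kappa^*(n,h)\le\Phi(n,h)+c_0\,n^{6/13}\sqrt{\log n}.}
\end{equation}
The lower bound holds for a digraph with a directed spanning tree, which is strongly connected when $h=0$. In particular, the maximum of $\kdiag$ over strongly connected digraphs of order $n$ is $(1+o(1))\sqrt n$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Put $N=\lfloor\Phi(n-1,h)\rfloor$. Then $N>\Phi(n,h)-2$, $N\ge h$, and $N(N-h)\le n-1$.

If $N>h$, distribute $n-1$ vertices among $N$ petals so that each receives at least $N-h$, and attach tails of $h$ vertices. Proposition~\ref{prop:flower} gives $\kdiag\ge N$.

If $N=h$, attach one tail of $h$ vertices to a cycle of length $n$. The vectors supported on the tail form an invariant subspace on which $L$ is bidiagonal with nonzero subdiagonal. Diagonalizability then forces the $h$ tail weights to be distinct.
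\end{proof}

\section{Few weight values in master-stability design}
\label{sec:msf}

Diagonalizability says nothing by itself about the stability of the modes \eqref{eq:modes}. Proposition~\ref{prop:spectrum} is stronger, because its eigenvectors are forced by equalities between weighted indegrees. We can move the spectrum while keeping these equalities. A directed spanning tree, with arcs oriented away from its root, is necessary for this purpose, since otherwise zero is a multiple eigenvalue.

\begin{theorem}[Nearly optimal spectrum]
\label{thm:sync}
There is an absolute constant $c_1$ with the following property. Let $G$ have a directed spanning tree and $n\ge2$ cyclic vertices, and let $\delta>0$. Then $G$ has a positive weighting with at most
\[
\Phi(n_1,h)+c_1\,n^{6/13}\sqrt{\log n}
\]
distinct values for which $L$ is diagonalizable, zero is a simple eigenvalue, and every other eigenvalue satisfies $|\lambda-1|<\delta$.
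\end{theorem}

\begin{proof}
The unique root SCC is a source or contains a vertex of $W$. Choose a directed spanning tree rooted at that source or vertex, and let $\chi$ be the indicator of its arcs. Carry out Section~\ref{sec:construction} with tree arcs as the designated arcs of the feedforward vertices. Call the resulting weighting $w$, and put $w_s=w+s\chi$ for $s\ge0$.

No set in $\cS$ contains the root. Under $w_s$, each $S\in\cS$ therefore has constant weighted indegree $\lambda_S+s$. Lemma~\ref{lem:forced} gives a factorization
\[
\det\bigl(xI-L(w_s)\bigr)=\rho(x,s)\prod_{S\in\cS}(x-\lambda_S-s)^{\df(S)},
\]
where $\rho$ is a polynomial in $x$ and $s$ that is monic in $x$. By Proposition~\ref{prop:spectrum}, the polynomial $\rho(x,s)\prod_{S\in\cS}(x-\lambda_S-s)$ has simple roots at $s=0$. Its discriminant is then nonzero for all but finitely many $s$. For such $s$, each $\lambda_S+s$ has algebraic multiplicity exactly $\df(S)$, and all other eigenvalues are simple. Hence $L(w_s)$ is diagonalizable.

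As $s\to\infty$, $L(w_s/s)$ tends to $L(\chi)$, which is triangular in a suitable order and has spectrum $0,1,\dots,1$. A sufficiently large admissible $s$ gives the spectral claim for $w_s/s$.

The arcs assigned the values $a_i$ are all tree arcs, so the number of their values is unchanged. Each of the other $O(n^{6/13}\sqrt{\log n})$ values splits into at most two.
\end{proof}

Suppose that the MSF is negative on an open set $\Sigma\subseteq\C$, and let $I$ be a compact subset of $\Sigma\cap(0,\infty)$. For small $\delta$, Theorem~\ref{thm:sync} gives $\sigma\lambda\in\Sigma$ for every $\sigma\in I$ and every nonzero eigenvalue $\lambda$. A single weighting then makes all transverse modes independent and linearly stable throughout $I$. The bound on its number of values does not depend on $I$ or on the oscillator.

\section{What has been settled and what has not}
\label{sec:open}

For loopless digraphs with $n\ge2$ cyclic vertices, we have shown that:
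\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the largest value of $\kdiag$ at given $n$ and $h$ is $\Phi(n,h)+O(n^{6/13}\sqrt{\log n})$;
\item the largest value over strongly connected digraphs is $(1+o(1))\sqrt n$;
\item cyclic vertices of indegree at least two affect only the error term of the upper bound;
\item given a directed spanning tree, the upper bound persists, with a larger constant in the error term, when the nonzero spectrum must lie arbitrarily close to one.
\end{enumerate}

These are worst-case statements. They do not compute $\kdiag(G)$ for a given digraph, and they leave open the complexity question raised in \citep{AA}. We have no reason to think that the exponent $6/13$ is optimal. Flowers require $\lfloor\sqrt{n-1}\rfloor$ values, which suggests the question
\begin{equation}
\boxed{\text{Is }\kdiag(G)\le\sqrt n+O(1)\text{ for every strongly connected }G\text{ of order }n\,?}
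\end{equation}

The construction also uses exact equalities between weights and, in Theorem~\ref{thm:sync}, very small weights off the tree. It gives no bound on the ratio of the weights or on the condition number of the eigenbasis, and hence none on transient growth. The number of values needed under such constraints remains to be found.

\section{Conclusion}

A feedforward network can require a new coupling strength at every level. Vertices on cycles are far cheaper: in a strongly connected network of order $n$, $(1+o(1))\sqrt n$ values always give a diagonalizable Laplacian, and flowers require that many. For networks containing both kinds of vertices, the worst case is $\frac12(h+\sqrt{h^2+4n})$ up to a lower-order term. Whenever a directed spanning tree exists, asking also for a nearly optimal master-stability spectrum leaves this main term unchanged.

\begin{thebibliography}{99}

\bibitem{PC} L. M. Pecora and T. L. Carroll, Master stability functions for synchronized coupled systems, \emph{Phys. Rev. Lett.} 80 (1998) 2109--2112.

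\bibitem{NM} T. Nishikawa and A. E. Motter, Synchronization is optimal in nondiagonalizable networks, \emph{Phys. Rev. E} 73 (2006) 065106.

\bibitem{PPP} C. Poignard, T. Pereira, and J. P. Pade, Spectra of Laplacian matrices of weighted graphs: structural genericity properties, \emph{SIAM J. Appl. Math.} 78 (2018) 372--394.

\bibitem{AA} A. B. S. Arokiadoss and G. Arunkumar, Reduced arc-weight heterogeneity for master stability analysis of directed networks, arXiv preprint, August 2026.

\bibitem{Frank} A. Frank, On chain and antichain families of a partially ordered set, \emph{J. Combin. Theory Ser. B} 29 (1980) 176--184.

\bibitem{GK} C. Greene and D. J. Kleitman, The structure of Sperner $k$-families, \emph{J. Combin. Theory Ser. A} 20 (1976) 41--68.

\bibitem{CE} K. Cameron and J. Edmonds, Coflow polyhedra, \emph{Discrete Math.} 101 (1992) 1--21.

\bibitem{Felsner} S. Felsner, Orthogonal structures in directed graphs, \emph{J. Combin. Theory Ser. B} 57 (1993) 309--321.

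\bibitem{Sebo} A. Seb\H o, Minmax relations for cyclically ordered digraphs, \emph{J. Combin. Theory Ser. B} 97 (2007) 518--552.

\bibitem{Gansner} E. R. Gansner, Acyclic digraphs, Young tableaux and nilpotent matrices, \emph{SIAM J. Algebraic Discrete Methods} 2 (1981) 429--440.

\bibitem{ZFD} Y. Zhang, T. Fernando, and M. Darouach, Generic diagonalizability, structural functional observability and output controllability, \emph{Automatica} (2025).

\bibitem{ZHXL} Y. Zhang, Y. Han, Y. Xia, and A. Li, On diagonalizable systems with random structure, arXiv:2601.21710 (2026).

\bibitem{AC} R. Agaev and P. Chebotarev, On the spectra of nonsymmetric Laplacian matrices, \emph{Linear Algebra Appl.} 399 (2005) 157--168.

\bibitem{CV} J. S. Caughman and J. J. P. Veerman, Kernels of directed graph Laplacians, \emph{Electron. J. Combin.} 13 (2006) R39.

\bibitem{Schrijver} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

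\bibitem{Alon} N. Alon, Combinatorial Nullstellensatz, \emph{Combin. Probab. Comput.} 8 (1999) 7--29.

\end{thebibliography}

\end{document}
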